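# Topological expansions in Dirichlet control with piecewise constant functions: first order on arbitrary bounded domains, all orders for locally smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal tracking cost of a Dirichlet control problem for the Poisson equation in which the control is constant on each of $M$ parts of the boundary. Sturm derived a formula for the topological derivative of this value function on smooth domains in dimensions two and three. We prove that, for $L^2$ data, the formula holds almost everywhere on every bounded domain in every dimension $d\ge2$, once the normal derivative of the adjoint state is read as a measure. On $C^1$ domains ($C^{1,\gamma}$ if $d=2$) we find the second order term, uniformly over all measurable perturbations, and the optimal order and constant of the first order remainder. Near a point where boundary and data are smooth and the design is conical, for instance inside a phase or on a smooth interface, we prove an expansion to every order in powers of $\varepsilon$ and $\log\varepsilon$. Examples show that "almost everywhere" cannot be dropped, that $C^1$ cannot be weakened to Lipschitz, and that arbitrarily high powers of the logarithm occur.

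## 1 Introduction

This paper concerns the sensitivity of a Dirichlet control problem to changes in a partition of the boundary. Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded domain. Fix $f,u_{\rm ref}\in L^2(\Omega)$, $\lambda>0$, and vectors $a\le b$ in $\mathbf R^M$. For a partition $S=(S_1,\dots,S_M)$ of $\partial\Omega$ we set
$$\mathcal J(S):=\min_{a\le\alpha\le b}\int_\Omega(u_{S,\alpha}-u_{\rm ref})^2\,dx+\lambda|\alpha|^2,$$
where $-\Delta u_{S,\alpha}=f$ in $\Omega$ and $u_{S,\alpha}=\alpha_k$ on $S_k$. Let $\alpha^*$ be the minimiser and $p$ the adjoint state.

Let $S^{ij}_\varepsilon$ be obtained by moving a geodesic ball $\omega_\varepsilon$ with centre $x_0$ from $S_i$ to $S_j$. For smooth $\Omega$, $d\in\{2,3\}$ and $x_0$ away from the interfaces, the main theorem of Sturm [17, Theorem 3.8] states that
$$\lim_{\varepsilon\searrow0}\frac{\mathcal J(S^{ij}_\varepsilon)-\mathcal J(S)}{|\omega_\varepsilon|}=(\alpha_j^*-\alpha_i^*)\,\partial_np(x_0).\tag{1.1}$$

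Three difficulties arise if one wants to go beyond this formula.

- A rough boundary may have neither a normal vector nor a finite surface measure.
- The topological state derivative is a Poisson kernel, which is not square integrable. It therefore does not give the next term of the cost.
- The minimiser moves with $\varepsilon$, and its set of active constraints may change.

We obtain the following results.

1. **First order** (Theorem 3.4). On every bounded domain, (1.1) holds almost everywhere with respect to any finite reference measure on $\partial\Omega$, such as harmonic measure. Here $\partial_np$ is replaced by the corresponding density of a measure.
2. **Second order** (Theorem 3.5). Let $\Omega$ be $C^1$, or $C^{1,\gamma}$ if $d=2$, and change the design on an arbitrary Borel set $E$ of small area. The second order term is the Newtonian energy of the change in the boundary datum. The first order remainder is at most of order $|E|^{d/(d-1)}$, or $|E|^2\log(1/|E|)$ if $d=2$, and we find the optimal constant.
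3. **All orders** (Theorem 4.5). Let boundary and data be smooth near $x_0$, and let the design be conical there. Then $\mathcal J$ and $\alpha^*$ have complete power-logarithmic expansions, for inclusions of any shape containing any number of the materials. Strict complementarity is not required.

For example, if $d=3$, the data are smooth and $\delta=\alpha_j^*-\alpha_i^*$, then (1.1) is the first term of
$$\mathcal J(S^{ij}_\varepsilon)-\mathcal J(S)=\pi\delta\,\partial_np(x_0)\,\varepsilon^2+\frac43\delta^2\varepsilon^3+\frac\pi8\delta^2(\operatorname{tr}W)\,\varepsilon^4\log\varepsilon+O(\varepsilon^4).\tag{1.2}$$
Here $\operatorname{tr}W$ is the sum of the principal curvatures at $x_0$. We also show that for targets in $L^2$, and even in $L^d$, the limit (1.1) can fail to exist at a given point. The statement in [17] thus needs either "almost every $x_0$" or a stronger assumption on the target.

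Formula (1.1) was derived with the topological state derivative of [5]. For interior perturbations of a source term in dimensions two and three, complete expansions were proved in [4] and second order expansions with several holes in [18]. These two papers involve no inner minimisation. Leading order formulas for small changes in the *type* of a boundary condition are given in [6, 7, 8].

The strategy of expanding a value function uniformly over measurable sets and then applying a differentiation theorem is taken from Wachsmuth [19]. His argument uses $L^q$ smoothing properties of the control-to-state operator. On arbitrary domains we replace these by a weighted harmonic measure. On the analytic side, we use the potential theory of $C^1$ domains [10, 12] and the calculus of Boutet de Monvel [9]. Sharp $L^q$ bounds for the harmonic extension on a half-space are due to Hang, Wang and Yan [14]. The operator in Lemma 2.3 and its symbol were studied on smooth domains by Engliš [11], and we claim no novelty for that symbol.

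## 2 Very weak solutions and boundary data with small support

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Closed balls in $\mathbf R^d$ are denoted by $B(x,r)$. Open balls about the origin in $\mathbf R^{d-1}$ are denoted by $B_r$, and $B:=B_1$. For $v\in L^2(\Omega)$, let $z_v\in H^1_0(\Omega)$ solve $-\Delta z_v=v$.

Let $\mu^y$ be the harmonic measure of $\Omega$ with pole $y$. It is a probability measure on $\partial\Omega$ without atoms. For bounded Borel $g$, the function
$$Hg(y):=\int_{\partial\Omega}g\,d\mu^y$$
is harmonic [3, Chapter 6]. On every bounded domain the Perron and variational solutions agree [2], that is,
$$H(\varphi|_{\partial\Omega})=\varphi+z_{\Delta\varphi}\qquad\text{for }\varphi\in C_c^\infty(\mathbf R^d).\tag{2.1}$$

**Definition 2.1** (very weak formulation). The normal derivative of $z_v$ is the signed measure $\nu_v(E):=-(v,H\chi_E)$ on $\partial\Omega$. The very weak solution with source $f$ and bounded Borel boundary datum $g$ is $u=Hg+z_f$. Equivalently,
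$$(u,v)=-\int_{\partial\Omega}g\,d\nu_v+(f,z_v)\qquad\text{for all }v\in L^2(\Omega).$$

By (2.1), Green's formula $\int\varphi\,d\nu_v=\int_\Omega(\nabla z_v\cdot\nabla\varphi-v\varphi)\,dx$ holds. Hence $\nu_v=\partial_nz_v\,dS$ on every $C^{1,1}$ part of the boundary, where $n$ is the outward normal. On smooth domains we recover the definition in [17].

Let $s_d$ be the area of the unit sphere in $\mathbf R^d$. We put
$$N(x):=\frac{|x|^{2-d}}{(d-2)s_d},\quad \ell(t):=t^{\frac d{d-1}}\quad(d\ge3),\qquad N(x):=\frac1{2\pi}\log\frac1{|x|},\quad\ell(t):=t^2\log\frac1t\quad(d=2).$$
The Newtonian energy of a function $h$ on the boundary is
$$\mathcal E(h):=\int_{\partial\Omega}\int_{\partial\Omega}N(z-z')h(z)h(z')\,dS(z)\,dS(z').$$
We write $\mathcal E_0$ for the same expression on $\mathbf R^{d-1}$.

The Poisson kernel of the half-space, $P_t(x)=2s_d^{-1}t(t^2+|x|^2)^{-d/2}$, has Fourier transform $e^{-t|\xi|}$. For $d\ge3$, direct integration gives
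$$\int_0^\infty(P_t*P_t)(x)\,dt=\int_0^\infty P_{2t}(x)\,dt=N(x),\qquad x\in\mathbf R^{d-1}.\tag{2.2}$$
Thus $N$ has Fourier transform $1/(2|\xi|)$ on $\mathbf R^{d-1}$. We set $\kappa_2:=1/(2\pi)$ and
$$\kappa_d:=\frac{\mathcal E_0(\chi_B)}{|B|^{d/(d-1)}}=\frac{2(d-1)}{\pi d(d-2)}\,|B|^{-\frac1{d-1}}\qquad(d\ge3).$$
The last equality follows from Plancherel's theorem and the Bessel integral $\int_0^\infty J_s(t)^2t^{-2}dt=4/(\pi(4s^2-1))$ with $s=(d-1)/2$.

The next theorem uses the following assumption.

**(R)** Either $d\ge3$ and $\Omega$ is of class $C^1$, or $d=2$ and $\Omega$ is of class $C^{1,\gamma}$ for some $\gamma\in(0,1)$.

**Theorem 2.2.** Assume (R). The following hold as $|E|\to0$, uniformly over Borel sets $E\subset\partial\Omega$ and Borel functions with $|h|\le\chi_E$.

(a) $|\mathcal E(h)|\le(\kappa_d+o(1))\ell(|E|)$. Equality holds for $h=\chi_E$ and $E=\partial\Omega\cap B(x_0,\varepsilon)$.

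(b) $\|Hh\|^2=\mathcal E(h)+o(\ell(|E|))$.

(c) $(v,H\chi_E)^2=o(\ell(|E|))$ for each fixed $v\in L^2(\Omega)$.

*Proof.* ad (a): We split the integral at $|z-z'|=|E|^{1/(d-1)}$ and use $|\partial\Omega\cap B(z,t)|\le Ct^{d-1}$. This gives
$$\int_E|N(z-z')|\,dS(z')\le\begin{cases}C|E|^{1/(d-1)},&d\ge3,\\ \frac1{2\pi}|E|\log\frac1{|E|}+C|E|,&d=2.\end{cases}$$
The inequality for $d=2$ follows. Since $|E|^2=o(\ell(|E|))$, we also obtain in every dimension:

$(*)$ If a kernel is bounded away from the diagonal and is $o(N(z-z'))$ uniformly as $|z-z'|\to0$, then the integral of its modulus over $E\times E$ is $o(\ell(|E|))$.

Let $d\ge3$ and $\eta\in(0,1)$. Cover $\partial\Omega$ by finitely many relatively open sets $U_l$ that are $(1+\eta)$-bi-Lipschitz images of subsets of $\mathbf R^{d-1}$. By the Riesz rearrangement inequality [16, Theorem 3.7], balls maximise $\mathcal E_0(\chi_F)$ among sets of given measure. Hence
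$$\mathcal E(\chi_F)\le(1+C\eta)\kappa_d|F|^{d/(d-1)}\qquad\text{for }F\subset U_l.$$
Let $(\phi_l)$ be a continuous partition of unity subordinate to $(U_l)$, and put $E_{l,t}:=E\cap\{\phi_l>t\}$. The sum $\sum_l\min(\phi_l(z),\phi_l(z'))$ tends to $1$ uniformly as $|z-z'|\to0$. So $(*)$ gives
$$\mathcal E(\chi_E)=\sum_l\int_0^1\mathcal E(\chi_{E_{l,t}})\,dt+o(\ell(|E|))\le(1+C\eta)\kappa_d|E|^{\frac1{d-1}}\sum_l\int_0^1|E_{l,t}|\,dt+o(\ell(|E|)).$$
The last sum equals $|E|$, and $|\mathcal E(h)|\le\mathcal E(\chi_E)$. As $\eta$ is arbitrary, the inequality follows. The equality statement follows for every $d$ by scaling in a $(1+\eta)$-bi-Lipschitz chart at $x_0$.

ad (b): Define the double layer potential by
$$\mathcal Dh(y):=\int_{\partial\Omega}D(y,z)h(z)\,dS(z),\qquad D(y,z):=\frac2{s_d}\frac{(z-y)\cdot n(z)}{|z-y|^d}.$$
The quadratic form $\|\mathcal Dh\|^2$ has the kernel $k_D(z,z')=\int_\Omega D(y,z)D(y,z')\,dy$. From $|D(y,z)|\le C|y-z|^{1-d}$ we get $|k_D|\le C(1+|N(z-z')|)$. We claim that
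$$k_D(z,z')/N(z-z')\to1\quad\text{uniformly as }r:=|z-z'|\to0.\tag{2.3}$$

For $d\ge3$, take any sequence of pairs with $r\to0$. Pass to a subsequence along which $z$ converges and $(z'-z)/r$ converges to a unit tangent vector $e$. Substitute $y=z+r\eta$. Since $\Omega$ is $C^1$, the rescaled domains converge to a half-space and both normals converge to its normal. The integrands are dominated by $C|\eta|^{1-d}|\eta-(z'-z)/r|^{1-d}$. These majorants converge pointwise and have the same finite integral as their limit. Generalised dominated convergence and (2.2) give $r^{d-2}k_D\to N(e)$, which proves (2.3).

For $d=2$, the region $|y-z|<2r$ contributes $O(1)$. Outside it,
$$D(y,z')=D(y,z)+O\big(r|y-z|^{-2}+r^\gamma|y-z|^{-1}\big),$$
and the error again contributes $O(1)$. In polar coordinates about $z$ we have $D(y,z)=\cos\phi/(\pi\rho)$. The circle of radius $\rho$ meets $\Omega$ in the half-circle $|\phi|<\pi/2$, up to an angle $O(\rho^\gamma)$. Hence $k_D=\frac1{2\pi}\log\frac1r+O(1)$, and (2.3) holds.

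By (2.3) and $(*)$, $\|\mathcal Dh\|^2=\mathcal E(h)+o(\ell(|E|))$. In view of (a), it remains to prove
$$\|Hh-\mathcal Dh\|^2=o(\ell(|E|)).\tag{2.4}$$
Let $K$ be the principal value operator on $\partial\Omega$ with kernel $D$. For Lipschitz $h$, the function $\mathcal Dh$ extends continuously to $\overline\Omega$ with boundary values $h+Kh$. Therefore
$$Hh=\mathcal Dh-HKh.\tag{2.5}$$

Let $d\ge3$ and $q:=2(d-1)/d>1$. We use two known facts about $C^1$ domains. The operator $K$ is compact on $L^q(\partial\Omega)$ [12]. The nontangential maximal function satisfies $\|(Hg)^*\|_{L^q}\le C\|g\|_{L^q}$ [10, 12].

If $\|w^*\|_{L^q}=1$, the usual covering argument and Chebyshev's inequality give
$$|\{|w|>t\}|\le C|\{w^*>t\}|^{d/(d-1)}\le Ct^{q-2}|\{w^*>t\}|.$$
Multiplying by $t$ and integrating yields $\|w\|\le C$. Thus $H:L^q(\partial\Omega)\to L^2(\Omega)$ is bounded, and (2.5) extends to $L^q$ by density. By Hölder's inequality, $h/|E|^{1/q}$ tends weakly to zero in $L^q$ as $|E|\to0$. Compactness gives $\|Kh\|_{L^q}=o(|E|^{1/q})$. Since $|E|^{2/q}=\ell(|E|)$, (2.4) follows.

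Let $d=2$. The kernel of $K$ is now $O(|z-z'|^{\gamma-1})$. At each point of $\Omega$, both sides of (2.5) are therefore integrals of $h$ against finite measures, so (2.5) holds for bounded Borel $h$. Moreover, $K$ maps $L^1$ into some $L^q$ with $q>1$, and some power $K^m$ maps $L^1$ into $L^\infty$. The bound on $k_D$ shows that $\mathcal D:L^q\to L^2(\Omega)$ is bounded. Iterating (2.5), we get
$$\|Hh-\mathcal Dh\|\le\sum_{l=1}^{m-1}\|\mathcal DK^lh\|+\|HK^mh\|\le C|E|.\tag{2.6}$$
This proves (2.4).

ad (c): We show that $H\chi_E/\ell(|E|)^{1/2}$ tends weakly to zero in $L^2(\Omega)$. For $d\ge3$, it is the image under $H$ of the weakly null family $\chi_E/|E|^{1/q}$. For $d=2$, it is bounded in $L^2$ by (a) and (b). It tends to zero in $L^1$ by (2.6) and $\|\mathcal D\chi_E\|_{L^1(\Omega)}\le C|E|$. ∎

We call $x_0\in\partial\Omega$ a *smooth point* if, near $x_0$, the domain is one side of a $C^\infty$ hypersurface. At such a point, let $\Phi$ be a smooth parametrisation of $\partial\Omega$ with $\Phi(0)=x_0$ and $D\Phi(0)$ isometric. We identify a function $g$ supported near $0$ with $g\circ\Phi^{-1}$, extended by zero. Let $W$ be the shape operator at $x_0$, so that $W=I$ for the unit ball.

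**Lemma 2.3.** Let $x_0$ be a smooth point of a bounded domain. There are $r>0$ and a kernel $k$ such that
$$(Hg,Hg')=\iint k(x,y)g(x)g'(y)\,dx\,dy\tag{2.7}$$
for all bounded Borel $g,g'$ vanishing outside $B_r$. For every $L$,
$$k(x,y)=\sum_{m=0}^{L+d}k_m(x,x-y)+k^L(x,y),\qquad k_m(x,z)=A_m(x,z)+\Pi_m(x,z)\log|z|,\tag{2.8}$$
with the following properties.

- The remainder $k^L$ belongs to $C^L(\overline B_r\times\overline B_r)$.
- $A_m$ and $\Pi_m$ are smooth for $z\neq0$ and positively homogeneous of degree $m+2-d$ in $z$.
- $\Pi_m$ is a polynomial in $z$, so it vanishes for $m<d-2$.
- $k_0(0,z)=N(z)$.
- If $d=3$ and $\Phi$ gives geodesic normal coordinates, then $\Pi_1(0,\cdot)=\operatorname{tr}W/(8\pi)$.

*Proof.* *Step 1: localisation.* Choose a smooth bounded domain $\Omega_0\subset\Omega$ that agrees with $\Omega$ in an open ball $U$ about $x_0$. Let $H_0$ be its harmonic extension operator, continued by zero to $\Omega$. Take concentric balls $U''\Subset U'\Subset U$ and $\zeta\in C_c^\infty(U)$ with $\zeta=1$ on $U'$. Put $\Gamma:=\partial\Omega\cap U''$. For $g\in C_c^\infty(\Gamma)$, (2.1) gives
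$$Zg:=Hg-H_0g=(\zeta-1)H_0g+z_{\Delta(\zeta H_0g)}.$$
The Poisson kernel of $\Omega_0$ is smooth off the diagonal. Hence $\|Zg\|\le C_L\|g\|_{H^{-L}}$ for every $L$.

In $\Omega\cap U'$, the function $Zg$ is harmonic and vanishes on $\partial\Omega$. We apply local elliptic regularity first to $Zg$ and then to $z_{Zg}$. This bounds every derivative of $\partial_nz_{Zg}$ near $\overline\Gamma$ by a multiple of $\|Zg\|$. Therefore, for $g'\in C_c^\infty(\Gamma)$,
$$|(Zg,Hg')|=\Big|\int_\Gamma g'\,\partial_nz_{Zg}\,dS\Big|\le C_L\|g\|_{H^{-L}}\|g'\|_{H^{-L}}.$$
The same argument in $\Omega_0$ bounds $(H_0g,Zg')$. Thus $(Hg,Hg')-(H_0g,H_0g')$ has a smooth kernel, and we may assume $\Omega=\Omega_0$. It also suffices to treat smooth $g,g'$, since both sides of (2.7) integrate $g\otimes g'$ against finite measures.

*Step 2: structure of the kernel.* We use the coordinates $(x,t)\mapsto\Phi(x)-t\,n(\Phi(x))$, with volume element $\mathfrak j(x,t)\,dx\,dt$. We need the following facts from [9]; see also [13, Chapters 10–11] and [11].

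Up to a smoothing operator, $H_0$ has a symbol $e(x,t,\xi)\sim\sum_m e_m$ with $e_m(x,t/s,s\xi)=s^{-m}e_m(x,t,\xi)$. The $e_m$ decay in $t$ and are found by solving $\Delta(e^{ix\cdot\xi}e)=0$ order by order. At $t=0$ they satisfy $e_0=1$ and $e_m=0$ for $m\ge1$. The form $(H_0g,H_0g')$ is given by a classical pseudodifferential operator of order $-1$ with symbol
$$\mathfrak s\sim\sum_\beta\frac1{\beta!}\int_0^\infty D_x^\beta\big(\partial_\xi^\beta\bar e\;\mathfrak j\,e\big)\,dt.\tag{2.9}$$

Every classical operator of order $-1$ on $\mathbf R^{d-1}$ has a kernel of the form (2.8) with the first three properties [15, Section 7.1]. Up to a smooth function, $k_m(x,\cdot)$ is the inverse Fourier transform of the homogeneous part $\mathfrak s_{-1-m}(x,\cdot)$, cut off near zero. In particular,
$$\Pi_{d-2}(x,\cdot)=-(2\pi)^{1-d}\int_{|\xi|=1}\mathfrak s_{1-d}(x,\xi)\,dS(\xi).\tag{2.10}$$

*Step 3: the coefficients.* At $x=0$ we have $e_0=e^{-t|\xi|}$, so $\mathfrak s_{-1}=1/(2|\xi|)$. By (2.2), $k_0(0,\cdot)=N$ for $d\ge3$. For $d=2$ the same holds up to a constant, which we move into $k^L$.

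In normal coordinates, the tangential metric is $I-2tW+O(|x|^2+t^2)$ and $\mathfrak j=1-t\operatorname{tr}W+O(|x|^2+t^2)$. The first $x$-derivatives of $e_0$ and of $\mathfrak j(\cdot,0)$ vanish at $x=0$. Put $w:=W\xi\cdot\xi/|\xi|^2$. At $x=0$, the equation for $e_1$ is
$$(\partial_t^2-|\xi|^2)e_1=\big(2tw|\xi|^2-|\xi|\operatorname{tr}W\big)e^{-t|\xi|}.$$
Its solution is $e_1=\frac12\big((\operatorname{tr}W-w)t-w|\xi|t^2\big)e^{-t|\xi|}$. The terms with $|\beta|=1$ in (2.9) do not contribute to $\mathfrak s_{-2}(0,\xi)$. Hence
$$\mathfrak s_{-2}(0,\xi)=\int_0^\infty\big(2e_0e_1-t(\operatorname{tr}W)e_0^2\big)\,dt=-\frac w{2|\xi|^2}.$$
For $d=3$, the integral of $w$ over the unit circle is $\pi\operatorname{tr}W$. Now (2.10) gives the last assertion. ∎

## 3 The multimaterial control problem and its first two topological derivatives

A *design* is a partition $S=(S_1,\dots,S_M)$ of $\partial\Omega$ into Borel sets, which may be empty. We write
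$$\alpha_S:=\sum_k\alpha_k\chi_{S_k},\qquad\mathcal B_{a,b}:=\{\alpha\in\mathbf R^M:a\le\alpha\le b\}.$$
The open designs of [17] are included by treating their uncovered set as one more phase with fixed value zero.

**Dirichlet control problem.** Minimise over all designs the value function
$$\mathcal J(S):=\min_{\alpha\in\mathcal B_{a,b}}J(S,\alpha),\qquad J(S,\alpha):=\|H\alpha_S+z_f-u_{\rm ref}\|^2+\lambda|\alpha|^2.$$

The choice $a=b$ gives the problem with fixed material values.

We fix a design $S$, with unique minimiser $\alpha^*$ and state $u:=H\alpha^*_S+z_f$. The adjoint state is $p:=z_{-2(u-u_{\rm ref})}$. Its normal derivative is the measure
$$\nu(E):=2(u-u_{\rm ref},H\chi_E).$$
Where $\nu$ has a density with respect to surface measure, we denote it by $\partial_np$.

Since $\partial_{\alpha_k}J(S,\alpha^*)=\nu(S_k)+2\lambda\alpha_k^*$, the value $\alpha_k^*$ is the projection of $-\nu(S_k)/(2\lambda)$ onto $[a_k,b_k]$. This corrects a sign in [17, Lemma 3.7].

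### Topological perturbations

**Definition 3.1.** For a second design $S'$ we put
$$E:=\bigcup_k(S_k\triangle S_k'),\qquad h:=\alpha^*_{S'}-\alpha^*_S,\qquad\tau(E):=|\nu|(E)+(1,H\chi_E).$$
Both terms in $h$ use the minimiser $\alpha^*$ of $S$. For $\omega_\varepsilon\subset S_i$, the design $S^{ij}_\varepsilon$ is obtained by moving $\omega_\varepsilon$ from $S_i$ to $S_j$.

Note that
$$\tau(E)\le(v_0,H\chi_E),\qquad v_0:=1+2|u-u_{\rm ref}|\in L^2(\Omega).\tag{3.1}$$

**Definition 3.2.** Let $\sigma$ be a finite Borel measure on $\partial\Omega$. Borel sets $\omega_\varepsilon\subset S_i\cap B(x_0,\varepsilon)$ *shrink regularly* to $x_0$ if $\sigma(\omega_\varepsilon)\ge c\,\sigma(B(x_0,\varepsilon))>0$ for some $c>0$ and all small $\varepsilon$. The topological derivative along such a family is
$$D^{ij}_\sigma\mathcal J(S)(x_0):=\lim_{\varepsilon\searrow0}\frac{\mathcal J(S^{ij}_\varepsilon)-\mathcal J(S)}{\sigma(\omega_\varepsilon)}.$$

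**Lemma 3.3.** There is a constant $C$, depending only on $a$, $b$, $M$ and $\lambda$, such that for every design $S'$
$$\mathcal J(S')-\mathcal J(S)=\int h\,d\nu+\|Hh\|^2-R,\qquad0\le R\le C\tau(E)^2.$$
If $a=b$, then $R=0$.

*Proof.* Expanding the square gives the identity with $R:=J(S',\alpha^*)-\mathcal J(S')\ge0$. The vector $G:=\nabla_\alpha J(S',\alpha^*)-\nabla_\alpha J(S,\alpha^*)$ has the components
$$G_k=\nu(S_k')-\nu(S_k)+2(Hh,H\chi_{S_k'}).$$
Since $|Hh|\le CH\chi_E$ and $0\le H\chi_{S'_k}\le1$, we have $|G|\le C\tau(E)$.

For $\alpha\in\mathcal B_{a,b}$, optimality gives $\nabla_\alpha J(S,\alpha^*)\cdot(\alpha-\alpha^*)\ge0$. By strong convexity,
$$J(S',\alpha)-J(S',\alpha^*)\ge G\cdot(\alpha-\alpha^*)+\lambda|\alpha-\alpha^*|^2\ge-\frac{|G|^2}{4\lambda}.$$
Minimising over $\alpha$ gives the bound on $R$. ∎

### Main results on the first and second order terms

**Theorem 3.4** (first order). Let $\Omega\subset\mathbf R^d$, $d\ge2$, be any bounded domain and let $f,u_{\rm ref}\in L^2(\Omega)$.

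(a) There is a finite measure $\tilde\mu$, with the same null sets as harmonic measure, such that
$$\mathcal J(S')-\mathcal J(S)=\int h\,d\nu+o(\tilde\mu(E))$$
uniformly over all designs $S'$ as $\tilde\mu(E)\to0$.

(b) Let $\sigma$ be any finite Borel measure on $\partial\Omega$, and let $d\nu/d\sigma$ be the density of the absolutely continuous part of $\nu$. For $\sigma$-almost every $x_0\in S_i$, the sets $S_i\cap B(x_0,\varepsilon)$ shrink regularly to $x_0$, and
$$D^{ij}_\sigma\mathcal J(S)(x_0)=(\alpha_j^*-\alpha_i^*)\frac{d\nu}{d\sigma}(x_0)$$
for every $j\ne i$ and every regularly shrinking family.

*Proof.* ad (a): Choose increasing open sets $\Omega_k\Subset\Omega$ with $|\Omega\setminus\Omega_k|\le2^{-k}$. Define
$$\rho:=v_0+\sum_{k\ge1}\chi_{\Omega\setminus\Omega_k}\in L^1(\Omega),\qquad\tilde\mu(E):=\int_\Omega\rho\,H\chi_E\,dy.$$
As $\rho\ge1$, the measure $\tilde\mu$ has the same null sets as harmonic measure.

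Put $w:=H\chi_E$, so that $0\le w\le1$. On $\Omega\setminus\Omega_k$ we have $\rho\ge k$, and hence $w^2\le\rho w/k$. On $\Omega_k$, the mean value property gives $w\le C_k\int_\Omega w\le C_k\tilde\mu(E)$. Consequently,
$$\|w\|^2\le\frac1k\tilde\mu(E)+C_k\tilde\mu(E)^2\qquad\text{for every }k.$$
Thus $\|Hh\|^2\le C\|w\|^2=o(\tilde\mu(E))$. By (3.1), $\tau\le\tilde\mu$, and Lemma 3.3 gives the claim.

ad (b): We apply the Lebesgue–Besicovitch differentiation theorem [1, Section 2.4]. For $\sigma$-almost every $x_0\in S_i$, the ball $U_\varepsilon:=B(x_0,\varepsilon)$ has positive measure, and
$$\frac{\sigma(S_i\cap U_\varepsilon)}{\sigma(U_\varepsilon)}\to1,\qquad\tilde\mu(U_\varepsilon)=O(\sigma(U_\varepsilon)),\qquad\Big|\nu-\frac{d\nu}{d\sigma}(x_0)\,\sigma\Big|(U_\varepsilon)=o(\sigma(U_\varepsilon)).$$
For a regularly shrinking family, it follows that $\tilde\mu(\omega_\varepsilon)=O(\sigma(\omega_\varepsilon))$ and $\nu(\omega_\varepsilon)/\sigma(\omega_\varepsilon)\to\frac{d\nu}{d\sigma}(x_0)$. Also $\tilde\mu(\omega_\varepsilon)\to0$, because $\tilde\mu$ has no atoms. Now apply (a) with $h=(\alpha_j^*-\alpha_i^*)\chi_{\omega_\varepsilon}$. ∎

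**Theorem 3.5** (second order). Assume (R) and let $f,u_{\rm ref}\in L^2(\Omega)$. Then $\nu=\partial_np\,dS$ with $\partial_np\in L^1(\partial\Omega)$, and the following hold.

(a) Uniformly over all designs $S'$ as $|E|\to0$,
$$\mathcal J(S')-\mathcal J(S)=\int_{\partial\Omega}h\,\partial_np\,dS+\mathcal E(h)+o(\ell(|E|)).$$

(b) With the same uniformity,
$$-o(\ell(|E|))\le\mathcal J(S')-\mathcal J(S)-\int_{\partial\Omega}h\,\partial_np\,dS\le\big(\kappa_d\|h\|_\infty^2+o(1)\big)\,\ell(|E|).$$
Equality holds on the right for $S'=S^{ij}_\varepsilon$ if $\omega_\varepsilon=\partial\Omega\cap B(x_0,\varepsilon)\subset S_i$. So both the order $\ell$ and the constant $\kappa_d$ are optimal.

(c) For arbitrary Borel sets $\omega_\varepsilon\subset S_i$ with $0<|\omega_\varepsilon|\to0$,
$$\frac{\mathcal J(S^{ij}_\varepsilon)-\mathcal J(S)}{|\omega_\varepsilon|}=\frac{\alpha_j^*-\alpha_i^*}{|\omega_\varepsilon|}\int_{\omega_\varepsilon}\partial_np\,dS+O\Big(\frac{\ell(|\omega_\varepsilon|)}{|\omega_\varepsilon|}\Big).$$
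If $\alpha_i^*\ne\alpha_j^*$, the quotient therefore converges exactly when the means of $\partial_np$ converge.

*Proof.* The proof of Theorem 2.2(b) shows that $H\chi_E=0$ whenever $|E|=0$. So $\nu$ has a density. By (3.1) and Theorem 2.2(c), $\tau(E)^2=o(\ell(|E|))$. Lemma 3.3 and Theorem 2.2(b) now give (a). The lower bound in (b) follows from Lemma 3.3 and $\|Hh\|^2\ge0$. The upper bound and the equality case follow from Theorem 2.2(a). Finally, (c) is a special case of (b). ∎

**Remark 3.6.** If $\Omega$ is $C^{1,1}$ and $u-u_{\rm ref}\in L^q(\Omega)$ for some $q>d$, then $p\in C^1(\overline\Omega)$. By (c), formula (1.1) then holds at every interior point of $S_i$, in every dimension and for any shape of $\omega_\varepsilon\subset B(x_0,\varepsilon)$. Example 5.1 shows that $q=d$ does not suffice.

## 4 Complete topological expansion

### 4.1 Conical designs and multimaterial inclusions

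In this section $x_0$ is a smooth point of $\partial\Omega$, and $f,u_{\rm ref}\in L^2(\Omega)$ are $C^\infty$ up to the boundary near $x_0$. No regularity is required elsewhere.

**Definition 4.1.** The design $S$ is *conical* at $x_0$ if, for some parametrisation $\Phi$ as in Lemma 2.3, there is a Borel partition of $\mathbf R^{d-1}$ into cones $C_1,\dots,C_M$ with $\Phi^{-1}(S_k)=C_k$ near $0$.

An *inclusion* is a Borel partition $T_1,\dots,T_M$ of $B$. The design $S_\varepsilon$ agrees with $S$ outside $\Phi(B_\varepsilon)$ and has the phases $\Phi(\varepsilon T_k)$ inside.

Interior points of a phase are conical, with one cone equal to $\mathbf R^{d-1}$. Up to null sets, so are points on a smooth interface, with two half-spaces. We put
$$c:=\sum_k\alpha_k^*\chi_{C_k},\qquad\theta_k:=\chi_{T_k}-\chi_{C_k\cap B},\qquad\vartheta:=\sum_k\alpha_k^*\theta_k,$$
$$m_0:=\int_B\vartheta\,dx,\qquad m_1:=\int_Bx\,\vartheta\,dx,\qquad\mathbf v:=\int_{\partial B}y\,c(y)\,dS(y).$$
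For $d=2$ the last integral is $c(1)-c(-1)$. At an interior point of a phase, $\mathbf v=0$.

**Definition 4.2.** For $s\ge2$, let $\mathcal P_s$ be the set of functions $F$ of small $\varepsilon>0$ for which there are numbers $c_{ml}$ with
$$F(\varepsilon)=\sum_{m=0}^L\ \sum_{0\le l\le m/s}c_{ml}\,\varepsilon^m(\log\varepsilon)^l+o(\varepsilon^L)\qquad\text{for every }L.$$

The set $\mathcal P_s$ is an algebra, and it contains $1/F$ whenever $c_{00}\ne0$. If all coefficients of $F$ vanish, we write $F=O(\varepsilon^\infty)$. Otherwise $F$ has a dominant term, and hence a fixed sign for small $\varepsilon$.

### 4.2 Expansion of the quadratic programme

**Lemma 4.3.** Let $\theta,\theta'$ be bounded Borel functions vanishing outside $B$, and write $\theta^\varepsilon:=\theta(\cdot/\varepsilon)$. Let $g$ be a bounded Borel function that is positively homogeneous of degree zero.

(a) The product $(H\theta^\varepsilon,H\theta'^\varepsilon)$ has a complete asymptotic expansion in the terms $\varepsilon^m$ with $m\ge d$ and $\varepsilon^m\log\varepsilon$ with $m\ge2d-2$. With $\bar\theta:=\int\theta\,dx$,
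$$\|H\theta^\varepsilon\|^2=\begin{cases}\frac1{2\pi}\bar\theta^2\varepsilon^2\log\frac1\varepsilon+O(\varepsilon^2),&d=2,\\ \mathcal E_0(\theta)\varepsilon^3+\Pi_1(0,\cdot)\,\bar\theta^2\varepsilon^4\log\varepsilon+O(\varepsilon^4),&d=3,\\ \mathcal E_0(\theta)\varepsilon^d+O(\varepsilon^{d+1}),&d\ge4.\end{cases}$$

(b) The product $(H\theta^\varepsilon,H(g\chi_{B_r}))$ has a complete asymptotic expansion in the terms $\varepsilon^m$ with $m\ge d-1$ and $\varepsilon^m\log\varepsilon$ with $m\ge d$. The coefficient of $\varepsilon^d\log\frac1\varepsilon$ is
$$\frac1{s_d}\int_Bx\,\theta\,dx\cdot\int_{\partial B}y\,g(y)\,dS(y).$$

*Proof.* Fix $L$. In (2.8), we expand each $k_m(x,z)$ in its first variable at $x=0$. The Taylor remainder is $O(|x|^L|z|^{2-d}(1+|\log|z||))$. It is integrable in $z$, and $|x|\le\varepsilon$ on the support of $\theta^\varepsilon$, so it contributes $O(\varepsilon^L)$.

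Taylor's theorem also applies to $k^L$. Up to $O(\varepsilon^L)$, this kernel contributes pure powers, starting with $\varepsilon^{2d-2}$ in (a) and with $\varepsilon^{d-1}$ in (b). There remain finitely many kernels
$$x^\beta\,\mathsf k(x-y),\qquad\mathsf k(z)=A(z)+\Pi(z)\log|z|,$$
where $A$ and the polynomial $\Pi$ are homogeneous of degree $m+2-d$.

ad (a): By scaling, such a kernel contributes exactly
$$\varepsilon^{d+m+|\beta|}\iint x^\beta\big(\mathsf k(x-y)+\Pi(x-y)\log\varepsilon\big)\theta(x)\theta'(y)\,dx\,dy.$$
Since $\Pi=0$ for $m<d-2$ and $k_0(0,\cdot)=N$, all assertions follow.

ad (b): The contribution is now
$$\varepsilon^{d-1+|\beta|}\int x^\beta\theta(x)V(\varepsilon x)\,dx,\qquad V(x):=\int_{B_r}\mathsf k(x-y)g(y)\,dy.$$
We claim that for every integer $L'>m+1$, uniformly for $|x|\le1$,
$$V(\varepsilon x)=Q(\varepsilon x)+\varepsilon^{m+1}\big(V_0(x)+V_1(x)\log\varepsilon\big)+O(\varepsilon^{L'}),\tag{4.1}$$
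with a polynomial $Q$ and bounded functions $V_0,V_1$. The integral over $|y|<2\varepsilon$ has this form by scaling. For $|y|>2\varepsilon$ we write
$$\mathsf k(\varepsilon x-y)=\sum_{|\gamma|<L'}\frac{(\varepsilon x)^\gamma}{\gamma!}\partial^\gamma\mathsf k(-y)+\varrho(\varepsilon x,y).$$

As $L'>\deg\Pi$, the remainder $\varrho$ is jointly homogeneous of degree $m+2-d$. It satisfies $|\varrho(x,y)|\le C|x|^{L'}|y|^{m+2-d-L'}$ for $|y|\ge2|x|$. Its contribution is therefore
$$\varepsilon^{m+1}\int_{|y|>2}\varrho(x,y)g(y)\,dy+O(\varepsilon^{L'}).$$

In polar coordinates, the term with index $\gamma$ contributes
$$(\varepsilon x)^\gamma\int_{2\varepsilon}^r t^{m-|\gamma|}(c_1+c_2\log t)\,dt,$$
where $c_2=0$ if $|\gamma|>m+2-d$. In particular, $c_2=0$ when the exponent of $t$ is $-1$, so no squared logarithm arises. Evaluating these integrals proves (4.1), and with it the form of the expansion.

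Only the term with $m=0$, $\beta=0$ and $\mathsf k=N$ can produce $\varepsilon^d\log\varepsilon$. For this term,
$$V(\varepsilon x)-V(0)=\varepsilon\int_{|y|<r/\varepsilon}\big(N(x-y)-N(y)\big)g(y)\,dy.$$
For $|y|>2$ we have $N(x-y)-N(y)=x\cdot y/(s_d|y|^d)+O(|y|^{-d})$. Hence
$$V(\varepsilon x)-V(0)=\frac1{s_d}\,\varepsilon\log\frac1\varepsilon\;x\cdot\int_{\partial B}y\,g(y)\,dS(y)+O(\varepsilon),$$
which gives the stated coefficient. ∎

The next lemma removes the need for strict complementarity.

**Lemma 4.4.** Let $Q_\varepsilon$ be quadratic polynomials on $\mathbf R^M$ with coefficients in $\mathcal P_s$ and Hessians at least $2\lambda I$. Then the minimum $v(\varepsilon)$ of $Q_\varepsilon$ over $\mathcal B_{a,b}$ and the components of the minimiser $\alpha_\varepsilon$ belong to $\mathcal P_s$.

*Proof.* For a face $F$ of the box, including the box itself, let $\alpha^F_\varepsilon$ minimise $Q_\varepsilon$ on the affine hull of $F$. Put $v_F(\varepsilon):=Q_\varepsilon(\alpha^F_\varepsilon)$. The determinants in Cramer's rule are bounded away from zero. So $v_F$ and the components of $\alpha^F_\varepsilon$ belong to $\mathcal P_s$.

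We have $\alpha_\varepsilon=\alpha^F_\varepsilon$ for the face that contains $\alpha_\varepsilon$ in its relative interior. Let $\mathcal F$ be the set of faces that occur in this way along some null sequence. For all small $\varepsilon$, the value $v(\varepsilon)$ is one of the $v_F(\varepsilon)$ with $F\in\mathcal F$.

Each difference $v_F-v_{F'}$ is either $O(\varepsilon^\infty)$ or eventually of one sign. We can therefore choose $F\in\mathcal F$ with $v_F\le v_{F'}+O(\varepsilon^\infty)$ for all $F'\in\mathcal F$. Then $v_F\le v+O(\varepsilon^\infty)$.

The components of $\alpha^F_\varepsilon-a$ and $b-\alpha^F_\varepsilon$ are nonnegative along a null sequence. Each is therefore eventually positive or $O(\varepsilon^\infty)$. So the projection $\tilde\alpha_\varepsilon$ of $\alpha^F_\varepsilon$ onto the box equals $\alpha^F_\varepsilon+O(\varepsilon^\infty)$. By strong convexity,
$$\lambda|\tilde\alpha_\varepsilon-\alpha_\varepsilon|^2\le Q_\varepsilon(\tilde\alpha_\varepsilon)-v=v_F-v+O(\varepsilon^\infty)\le O(\varepsilon^\infty).$$
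Thus $\alpha_\varepsilon=\alpha^F_\varepsilon+O(\varepsilon^\infty)$ and $v=v_F+O(\varepsilon^\infty)$. ∎

### 4.3 Main result on the complete expansion

**Theorem 4.5** (all orders). Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded domain and let $f,u_{\rm ref}\in L^2(\Omega)$. Assume that $x_0$ is a smooth point, that $f$ and $u_{\rm ref}$ are smooth up to the boundary near $x_0$, and that $S$ is conical at $x_0$. Then the following hold for every inclusion.

(a) The value $\mathcal J(S_\varepsilon)$ and the components of the minimiser of $J(S_\varepsilon,\cdot)$ belong to $\mathcal P_d$. If $x_0$ is an interior point of a phase, they belong to $\mathcal P_{2d-2}$.

(b) The density $\partial_np$ is continuous near $x_0$. With the Kronecker symbol $\delta_{d,2}$,
$$\mathcal J(S_\varepsilon)-\mathcal J(S)=m_0\,\partial_np(x_0)\,\varepsilon^{d-1}+\Big(\frac2{s_d}\,m_1\cdot\mathbf v+\delta_{d,2}\frac{m_0^2}{2\pi}\Big)\varepsilon^d\log\frac1\varepsilon+O(\varepsilon^d).$$

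(c) Let $d\ge3$, let $x_0$ be an interior point of a phase, and let $\Phi$ give geodesic normal coordinates. Then
$$\begin{aligned}\mathcal J(S_\varepsilon)-\mathcal J(S)={}&m_0\,\partial_np(x_0)\,\varepsilon^{d-1}+\big(m_1\cdot\nabla(\partial_np\circ\Phi)(0)+\mathcal E_0(\vartheta)\big)\varepsilon^d\\&+\delta_{d,3}\frac{\operatorname{tr}W}{8\pi}\,m_0^2\,\varepsilon^4\log\varepsilon+O(\varepsilon^{d+1}).\end{aligned}$$

*Proof.* Take $r$ so small that $S$ is conical in $\Phi(B_r)$. Call $v\in L^2(\Omega)$ *regular* if it is smooth up to the boundary near $x_0$. For such $v$, local elliptic regularity shows that $\partial_nz_v$ is smooth near $x_0$. By Taylor's theorem,
$$(H\theta^\varepsilon,v)=-\int\theta^\varepsilon\,\partial_nz_v\,dS\tag{4.2}$$
has a complete expansion in the powers $\varepsilon^m$ with $m\ge d-1$.

The function $z_f-u_{\rm ref}$ is regular. So is $Hg$ whenever $g$ is constant near $x_0$, because $Hg$ is harmonic and attains that constant continuously there.

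ad (a): We have
$$J(S_\varepsilon,\alpha)=\Big\|z_f-u_{\rm ref}+\sum_k\alpha_k\big(H\chi_{S_k}+H\theta_k^\varepsilon\big)\Big\|^2+\lambda|\alpha|^2.$$
The coefficients of this polynomial in $\alpha$ depend on $\varepsilon$ only through
$$(H\theta_k^\varepsilon,H\theta_l^\varepsilon),\qquad(H\theta_k^\varepsilon,z_f-u_{\rm ref}),\qquad(H\theta_k^\varepsilon,H\chi_{S_l}).$$
The first two belong to $\mathcal P_{2d-2}\subset\mathcal P_d$, by Lemma 4.3(a) and (4.2). For the third, $H\chi_{S_l}$ is the sum of $H(\chi_{C_l}\chi_{B_r})$ and a regular function. So this product belongs to $\mathcal P_d$ by Lemma 4.3(b). At an interior point of a phase, $H\chi_{S_l}$ is itself regular, and the product belongs to $\mathcal P_{2d-2}$. Lemma 4.4 gives the claim.

ad (b): The function $u-u_{\rm ref}$ is the sum of $H(c\chi_{B_r})$ and a regular function. In the chart, the density of $\nu$ near $0$ is therefore $2\int_{B_r}k(x,y)c(y)\,dy$ plus a smooth function. It is continuous, since $k$ is weakly singular and continuous off the diagonal.

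Together with (4.2) for $v=1$, this gives $\tau(E)=O(\varepsilon^{d-1})$. Lemma 3.3 becomes
$$\mathcal J(S_\varepsilon)-\mathcal J(S)=2(H\vartheta^\varepsilon,u-u_{\rm ref})+\|H\vartheta^\varepsilon\|^2+O(\varepsilon^{2d-2}).\tag{4.3}$$
The first term on the right equals $\int\vartheta^\varepsilon\partial_np\,dS$. By continuity, its leading coefficient is $m_0\,\partial_np(x_0)$. By Lemma 4.3(b) and (4.2), the rest of this term is
$$\frac2{s_d}\,m_1\cdot\mathbf v\;\varepsilon^d\log\frac1\varepsilon+O(\varepsilon^d).$$
The second term in (4.3) is given by Lemma 4.3(a). Since $2d-2\ge d$, (b) follows.

ad (c): Now $\partial_np$ is smooth near $x_0$, and $dS=(1+O(|x|^2))\,dx$. We apply Taylor's theorem to the first term in (4.3), and Lemmas 4.3(a) and 2.3 to the second. The error in (4.3) is admissible because $2d-2\ge d+1$. ∎

**Remark 4.6.** For the geodesic balls of [17] we have $\vartheta=\delta\chi_B$ with $\delta=\alpha_j^*-\alpha_i^*$. If $d=3$, then $m_0=\pi\delta$, $m_1=0$ and $\mathcal E_0(\vartheta)=\frac43\delta^2$, which gives (1.2). If $d=2$, then
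$$\mathcal J(S^{ij}_\varepsilon)-\mathcal J(S)=2\delta\,\partial_np(x_0)\,\varepsilon+\frac2\pi\delta^2\varepsilon^2\log\frac1\varepsilon+O(\varepsilon^2).$$

**Remark 4.7.** Under the assumptions of Theorem 4.5, reflect the design inside the small ball by taking $T_k=(-C_k)\cap B$. Then $m_0=0$ and $m_1=-\frac2d\mathbf v$, so
$$\mathcal J(S_\varepsilon)-\mathcal J(S)=-\frac{4|\mathbf v|^2}{d\,s_d}\,\varepsilon^d\log\frac1\varepsilon+O(\varepsilon^d).$$
On a smooth interface between phases with different values we have $\mathbf v\ne0$. The reflection then lowers the cost, whatever the value of $\partial_np(x_0)$. The first order term does not detect this descent.

## 5 Examples

In all three examples we take $M=2$, $S=(\partial\Omega,\emptyset)$ and $f=0$.

**Example 5.1** (the derivative need not exist at every point). Let $\Omega$ be smooth and $a=b=(0,1)$, so that $u=0$. Choose a smooth function $\psi$, supported in a small ball about $x_0$, with $\psi=0$ on $\partial\Omega$ and $\partial_n\psi=1$ near $x_0$. With $\rho:=|x-x_0|$, put
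$$p:=\psi\,\sin\log\log(1/\rho),\qquad u_{\rm ref}:=-\tfrac12\Delta p.$$
Since $|\psi|\le C\rho$, we have $|\nabla^2p|\le C/(\rho\log(1/\rho))$. Thus $p\in W^{2,d}(\Omega)\cap H^1_0(\Omega)$, the target lies in $L^d(\Omega)$, and $p$ is the adjoint state.

Near $x_0$ we have $\partial_np=\sin\log\log(1/\rho)$. For each fixed $t>0$, the difference $\log\log(1/(t\varepsilon))-\log\log(1/\varepsilon)$ tends to zero. For geodesic balls, Theorem 3.5(c) and dominated convergence therefore give
$$\frac{\mathcal J(S^{12}_\varepsilon)-\mathcal J(S)}{|\omega_\varepsilon|}=\sin\log\log(1/\varepsilon)+o(1).$$
This quotient has no limit.

**Example 5.2** (Theorem 3.5 fails on Lipschitz domains). Again let $a=b=(0,1)$. Let $\Omega$ be a Lipschitz domain that agrees near the origin with the wedge $\{0<\phi<\beta\}\times\mathbf R^{d-2}$. Here $(\rho,\phi)$ are planar polar coordinates and $2\pi(d-1)/d<\beta<2\pi$.

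Near the origin, $z_1$ dominates a positive multiple of a Green function with fixed pole. The boundary Harnack principle then gives $z_1\ge c_0\rho^{\pi/\beta}\sin(\pi\phi/\beta)$ in a fixed small ball, with $c_0>0$. Let $E$ be the part of $\partial\Omega$ in that ball where $0<\rho<\varepsilon$. Then $|E|$ is comparable to $\varepsilon$, while
$$(1,H\chi_E)=-\int_E\partial_nz_1\,dS\ge c_1\varepsilon^{\pi/\beta}.$$
If $E$ is moved to $S_2$, the first order remainder is $\|H\chi_E\|^2\ge c_2\varepsilon^{2\pi/\beta}$, by Lemma 3.3. As $2\pi/\beta<d/(d-1)$, this is not $O(\ell(|E|))$.

**Example 5.3** (all powers of the logarithm occur). Let $\Omega$ be the unit ball with $d\in\{2,3\}$. Take $u_{\rm ref}=1$, $a=(1,-1)$ and $b=(1,1)$. For geodesic balls $\omega_\varepsilon$, put $Q:=\|H\chi_{\omega_\varepsilon}\|^2$. Then, for small $\varepsilon$,
$$\mathcal J(S^{12}_\varepsilon)-\mathcal J(S)=\min_{|t|\le1}\big((t-1)^2Q+\lambda t^2\big)=\frac{\lambda Q}{\lambda+Q}=\sum_{l\ge1}(-\lambda)^{1-l}Q^l.$$
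By Lemma 4.3(a), $Q$ contains only first powers of $\log\varepsilon$. Its first logarithmic term is $q_d\,\varepsilon^{2d-2}\log\varepsilon$, with $q_2=-2/\pi$ and $q_3=\pi/4$. The coefficient of $(\varepsilon^{2d-2}\log\varepsilon)^l$ in the value function is therefore $(-\lambda)^{1-l}q_d^{\,l}\neq0$. In dimensions two and three, the bound $l\le m/(2d-2)$ in Theorem 4.5(a) is thus attained for every $l$.

## 6 Conclusion

We have related the order to which the value function can be expanded to the regularity of the boundary. The topological derivative exists almost everywhere on every bounded domain. Under (R), the next term is a Newtonian energy, uniformly over measurable perturbations. For locally smooth boundary and data and conical designs, an expansion exists to every order.

The series in Theorem 4.5 are asymptotic, and we have not studied whether they converge for analytic data. The second order term needs no further solution of the state equation, so it would be natural to test it as a step size model in the level-set algorithm of [17].

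## References

1. L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
2. W. Arendt and D. Daners. The Dirichlet problem by variational methods. *Bull. Lond. Math. Soc.* 40 (2008), 51–56.
3. D. H. Armitage and S. J. Gardiner. *Classical Potential Theory*. Springer, 2001.
4. P. Baumann, P. Gangl and K. Sturm. Complete topological asymptotic expansion for $L_2$ and $H^1$ tracking-type cost functionals in dimension two and three. arXiv:2111.08418.
5. P. Baumann, I. Mazari-Fouquer and K. Sturm. The topological state derivative: an optimal control perspective on topology optimisation. arXiv:2211.09909.
6. E. Bonnetier, C. Brito-Pacheco, C. Dapogny and R. Estevez. Numerical shape and topology optimization of regions supporting the boundary conditions of a physical problem. arXiv:2502.19510.
7. E. Bonnetier, C. Dapogny and R. Moskalenko. Asymptotic expansion of the voltage potential under small Robin perturbations of its boundary conditions. arXiv:2609.05283.
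8. E. Bonnetier, C. Dapogny and M. S. Vogelius. Small perturbations in the type of boundary conditions for an elliptic operator. *J. Math. Pures Appl.* 167 (2022).
9. L. Boutet de Monvel. Boundary problems for pseudo-differential operators. *Acta Math.* 126 (1971), 11–51.
10. B. E. J. Dahlberg. On the Poisson integral for Lipschitz and $C^1$-domains. *Studia Math.* 66 (1979), 13–24.
11. M. Engliš. Boundary singularity of Poisson and harmonic Bergman kernels. *J. Math. Anal. Appl.* 429 (2015).
12. E. B. Fabes, M. Jodeit Jr. and N. M. Rivière. Potential techniques for boundary value problems on $C^1$-domains. *Acta Math.* 141 (1978), 165–186.
13. G. Grubb. *Distributions and Operators*. Springer, 2009.
14. F. Hang, X. Wang and X. Yan. Sharp integral inequalities for harmonic functions. *Comm. Pure Appl. Math.* 61 (2008), 54–95.
15. G. C. Hsiao and W. L. Wendland. *Boundary Integral Equations*. Springer, 2008.
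16. E. H. Lieb and M. Loss. *Analysis*. Second edition, American Mathematical Society, 2001.
17. K. Sturm. A multimaterial topology optimisation approach to Dirichlet control with piecewise constant functions. arXiv:2501.12804.
18. K. Sturm. Second order Taylor-like topological expansion with multiple holes. arXiv:2606.09363.
19. D. Wachsmuth. A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. arXiv:2211.12246.
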